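# Exact Order of Approximation by Nested Neural Networks with Spline Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep neural networks (NNs) obtained by nesting $L$ scalar one-layer NNs, each with $n$ neurons and free real parameters, activated by a spline of degree $k$. For fixed $k$, $L$ and $r\ge1$, the worst-case error of best uniform approximation on the unit ball of the Hölder class of order $r$ on $[-1,1]$ is shown to be of exact order $n^{-\min\{r,s\}}$. Here $s=L(k-1)+2$ for odd $k$, and $s=L(k-2)+3$ for even $k$. Thus additional layers raise the saturation order if and only if $k\ge3$. The proof determines how many Taylor coefficients of a composition of real polynomials of given degrees can be prescribed arbitrarily at a non-critical point. It combines the dynamics of parabolic fixed points with degree theory. The results cover the B-spline sigmoidal functions, ReLU and RePUs. For the last two, all weights and thresholds can be integers, the coefficients remaining real.

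**Keywords:** deep neural networks, best approximation, saturation order, RePU activation functions, composition of polynomials, parabolic fixed points.

**AMS Subject Classification:** 41A25; 41A15; 41A40; 37F10.

## 1 Introduction

Since Cybenko's density theorem [6], much work has been devoted to the accuracy of approximation by neural networks (NNs). One line of this research concerns the NN operators of [3, 5]. Costarelli [4] introduced their multi-layer version by nesting one-layer networks, so that each layer passes a single real number to the next. He proved density in $C[-1,1]$, with the B-spline sigmoidal functions, ReLU and its powers (RePUs) among the examples. He left two problems open: the effect of the additional layers on the order of approximation, and best approximation.

For fully connected networks the effect of depth has been studied extensively. See [18, 19, 21] for ReLU, [13, 15] for RePUs, and [16, 21] for limitations at fixed depth. The constructions in these papers carry several quantities from one layer to the next, so they do not apply to nested networks. The latter are not even closed under addition at comparable size in any evident way.

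Here we solve both problems for nested networks with free parameters and a spline activation function of degree $k$. One layer has the classical saturation order $k+1$ (see [8]). We prove that $L$ layers have saturation order

$$
s=s(k,L):=k+1+2(L-1)\Big\lfloor\frac{k-1}{2}\Big\rfloor=
\begin{cases}L(k-1)+2,&k\text{ odd},\\ L(k-2)+3,&k\text{ even}.\end{cases}\tag{1.1}
$$

For instance, every additional cubic layer gains two orders, whereas an additional quadratic layer gains none.

Locally, a nested network is a composition of $L$ polynomials of degree at most $k$. Such compositions depend on $L(k-1)+2$ parameters. The difficulty is to decide whether the nonlinear equations matching a given Taylor polynomial have *real* solutions. A similar difficulty occurs in geometric Hermite interpolation [2]. Theorem 2 settles the question for arbitrary degrees of the factors. As a special case, every real polynomial $x+c_1x^2+\dots+c_{2L}x^{2L+1}$ agrees up to $O(x^{2L+2})$ with a composition of $L$ real polynomials of degree at most three. This is an analogue, for composition, of the factorization of a real polynomial into quadratics.

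The tools come from complex dynamics. Fatou's theorem bounds the order of contact of a composition with the identity. For two complex factors, this bound is the statement proposed by Furter [12] as the rigidity conjecture (see also [10]). Its deduction from Fatou's theorem takes a few lines, and we claim no priority for it. The main work is to show that the real coefficient map has nonzero topological degree. For this we adapt Epstein's transversality argument [11], the positivity argument of Tsujii [20] and of Levin, Shen and van Strien [14], and Thurston's idea of pulling back [9].

Section 2 contains the definitions. Compositions of polynomials are treated in Section 3, and the approximation results are proved in Section 4. Particular activation functions are discussed in Section 5.

## 2 Preliminaries

Let $I:=[-1,1]$, and let $\|\cdot\|_J$ be the uniform norm on an interval $J$. For $r\ge1$ and $\ell:=\lceil r\rceil-1$, we denote by $\mathcal H^r$ the set of $f\in C^\ell(I)$ such that

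$$
\|f^{(j)}\|_I\le1\quad(0\le j\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le|x-y|^{r-\ell}.
$$

Throughout, $\sigma$ is a *spline activation function of degree* $k\ge1$. This means that $\sigma\in C^{k-1}(\mathbb R)$ is piecewise polynomial of degree at most $k$, has finitely many knots, and is not a polynomial.

**Definition 1.** A *nested NN* with $L$ layers of $n$ neurons is a function

$$
\Phi=g_L\circ\dots\circ g_1,\qquad g_i(x)=\sum_{j=1}^nA_{ij}\,\sigma(w_{ij}x-\theta_{ij}),
$$

with real coefficients $A_{ij}$, weights $w_{ij}$ and thresholds $\theta_{ij}$. We denote by $E_{n,L}(f)$ the infimum of $\|f-\Phi\|_I$ over all such $\Phi$.

For $L=2$ these are the networks of [4, Remark 2]. Constants $c,C>0$ may change from line to line. They may depend on $\sigma$, $L$, $r$ and the degrees involved, but never on $n$.

We use the Brouwer and Leray–Schauder degrees [7], Koebe's theorems and the length–area method [1], and the following classical result [17, §§9–10]. Here $F^l$ is the $l$-th iterate of $F$, and critical points are always finite.

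**Theorem 1 (Leau, Fatou).** *Let $F(z)=z+\beta z^{\nu+1}+\cdots$ be a complex polynomial, with $\beta\ne0$ and $\nu\ge1$. To each of the $\nu$ numbers $\omega$ with $|\omega|=1$ and $\beta\omega^\nu<0$ there corresponds a simply connected domain $B_\omega\subset\mathbb C\setminus\{0\}$, its immediate basin. It contains $t\omega$ for all small $t>0$, it satisfies $F(B_\omega)\subset B_\omega$, and*

$$
F^l(z)\sim\omega\,(\nu|\beta|l)^{-1/\nu}\qquad(z\in B_\omega,\ l\to\infty).\tag{2.1}
$$

*The basins are disjoint. Each contains a critical point of $F$, and hence a critical value.*

If $F$ is real, conjugation maps $B_\omega$ onto $B_{\bar\omega}$. Moreover, (2.1) shows that $B_\omega\cap\mathbb R=\emptyset$ when $\omega\notin\mathbb R$.

## 3 Compositions of real polynomials: interpolation results

Fix integers $m_1,\dots,m_L\ge0$ with sum $m$. A *tuple* is a family $\mathbf p=(p_1,\dots,p_L)$ of complex polynomials

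$$
p_i(z)=z+\sum_{j=1}^{m_i}\alpha_{ij}z^{j+1}.
$$

We put $|\mathbf p|:=\max|\alpha_{ij}|^{1/j}$, an empty maximum being zero, and

$$
F=F_{\mathbf p}:=p_L\circ\dots\circ p_1=z+\sum_{j\ge1}c_jz^{j+1},\qquad \Psi_\nu(\mathbf p):=(c_1,\dots,c_\nu).
$$

The *rescaling* $p_i(z)\mapsto p_i(tz)/t$ multiplies $|\mathbf p|$ by $|t|$ and $c_j$ by $t^j$.

Let $e:=2\sum_i\lfloor m_i/2\rfloor$. Set $\mu:=e$ if all the $m_i$ are even, and $\mu:=e+1$ otherwise.

**Theorem 2.** *(i) Every $(c_1,\dots,c_\mu)\in\mathbb R^\mu$ equals $\Psi_\mu(\mathbf p)$ for some real tuple with $|\mathbf p|\le C\max_{j\le\mu}|c_j|^{1/j}$.*

*(ii) The image of the real tuples under $\Psi_{\mu+1}$ is closed and does not contain $(0,\dots,0,1)$.*

The proof requires four lemmas. Write $G_i:=p_{i-1}\circ\dots\circ p_1$ and $H_i:=p_L\circ\dots\circ p_{i+1}$. We call $(i,\gamma)$ a *critical pair* if $p_i'(\gamma)=0$, and we call $H_i(p_i(\gamma))$ its *value*. By the chain rule, these values are exactly the critical values of $F$.

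**Lemma 1.** *Let $|\mathbf p|\neq0$, and write $F=z+\beta z^{\nu+1}+\cdots$ with $\beta\ne0$. Then $\nu\le m$. If $\mathbf p$ is real, then $\nu\le\mu+1$, and equality forces $\beta<0$.*

*Proof.* There are at most $m$ critical pairs, so $\nu\le m$ by Theorem 1. This proves everything when all the $m_i$ are even.

Otherwise, let $\mathbf p$ be real. Real critical pairs have real values, so $F$ has at most $e$ non-real critical values. Hence at most $e$ of the directions $\omega$ are non-real, and $\nu\le e+2=\mu+1$. If $\nu=e+2$ and $\beta>0$, all $e+2$ directions are non-real, which is impossible. □

By rescaling and the compactness of $\{|\mathbf p|=1\}$, Lemma 1 gives

$$
|\mathbf p|\le C\max_{j\le m}|c_j|^{1/j},\qquad\text{and}\qquad|\mathbf p|\le C\max_{j\le\mu+1}|c_j|^{1/j}\ \text{ for real }\mathbf p.\tag{3.1}
$$

We call a tuple *simple* if $F$ has $m$ distinct critical values $v_1,\dots,v_m$. Each $v_a$ is then the value of exactly one critical pair $(i(a),\gamma_a)$. We number them so that $i(a)$ is non-decreasing, and we order the $\alpha_{ij}$ lexicographically. Let $V(y_1,y_2,\dots):=\prod_{a<b}(y_b-y_a)$.

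**Lemma 2.** *Near a simple tuple, $v_1,\dots,v_m$ are holomorphic local coordinates, and*

$$
\det\frac{\partial v}{\partial\alpha}=\prod_{a}\gamma_a^2\,H_{i(a)}'\big(p_{i(a)}(\gamma_a)\big)\ \prod_iV\big(\gamma_a:i(a)=i\big).\tag{3.2}
$$

*All critical points of $F$ are simple. The polynomials $u_b:=\partial F/\partial v_b$ are divisible by $z^2$ and have degree at most $\deg F$. They satisfy $u_b(\zeta)=\delta_{ab}$ whenever $F'(\zeta)=0$ and $F(\zeta)=v_a$.*

*Proof.* Each $p_i$ has $m_i$ distinct nonzero critical points. Thus it has full degree, and these points are simple and move holomorphically.

In $F'(\zeta)=\prod_ip_i'(G_i(\zeta))$ at most one factor vanishes, since otherwise two critical pairs would have the same value. Hence the critical points of $F$ are simple, and the right-hand side of (3.2) is nonzero.

If $i=i(a)$, then $v_a$ does not depend on $p_1,\dots,p_{i-1}$, and $\partial v_a/\partial\alpha_{ij}=H_i'(p_i(\gamma_a))\gamma_a^{j+1}$. So the matrix is block triangular, and (3.2) follows. The last assertion follows by differentiating $F(\zeta)=v_a$ along the moving critical point. □

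**Lemma 3.** *Let $m\ge1$. At every real tuple with $\Psi_m(\mathbf p)=(0,\dots,0,1)$, the Jacobian determinant of $\Psi_m$ is positive.*

*Proof.* **Step 1: position of the critical points.** There are $m$ basins and at most $m$ critical values. Hence $\mathbf p$ is simple, and each basin contains exactly one critical value. Let $B_a$ be the basin containing $v_a$, and let $\omega_a$ be its direction, so that $\omega_a^m=-1$. Put

$$
z_{a,l}:=F^l(v_a),\qquad d_{a,l}:=(F^l)'(v_a)\qquad(l\ge0).
$$

By (2.1), the points $z_{a,l}$ are distinct. None is critical, for otherwise $z_{a,l+1}$ would be a second critical value in $B_a$. Thus $d_{a,l}\neq0$.

Both $F'(z)$ and $(F(z)/z)^{m+1}$ equal $1+(m+1)z^m+O(z^{m+1})$, and $\sum_l|z_{a,l}|^{m+1}<\infty$. Consequently

$$
z_{a,l}^{m+1}/d_{a,l}\longrightarrow\kappa_a\ne0.\tag{3.3}
$$

Conjugate directions have the same $i(a)$ and conjugate $v_a$, $\gamma_a$, $\kappa_a$.

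Suppose that $\omega_a\notin\mathbb R$. The connected set $G_{i(a)}(B_a)$ contains $\gamma_a$, because $B_a$ contains a critical point of $F$. It misses $\mathbb R$, because $F(B_a)$ does. Since $G_{i(a)}(z)\sim z$ at $0$, the numbers $\gamma_a$ and $\omega_a$ lie on the same side of the real axis.

A real direction occurs only for odd $m$, and it is $\omega_a=-1$. Then $\gamma_a$ is the only real critical point of any factor, so $H'_{i(a)}>0$ on $\mathbb R$. Being symmetric and simply connected, $B_a$ meets $\mathbb R$ in an interval, whose right endpoint is $0$. This interval contains no fixed point, so $F(x)>x$ on it. A critical point $\zeta\in[v_a,0)$ would satisfy $v_a=F(\zeta)>\zeta$, which is absurd. Hence $F'>0$ on $[v_a,0]$, and $\kappa_a>0$.

It follows in all cases that $\prod_a\kappa_a>0$. Within each layer, list conjugate directions consecutively, the upper one first. The Vandermonde product of a list made of $j$ such pairs and at most one real number is a positive multiple of $(-\sqrt{-1})^j$. Therefore (3.2) is a positive multiple of $V(\omega):=V(\omega_1,\dots,\omega_m)$. Setting $X:=(\partial c_j/\partial v_b)_{j,b\le m}$, it remains to prove that

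$$
V(\omega)\det X>0.\tag{3.4}
$$

**Step 2: a transfer operator.** Define

$$
Tq(w):=\sum_{F(z)=w}\frac{q(z)}{F'(z)^2}.
$$

Let $q$ be rational, $O(z^{-3})$ at infinity, and without poles at the critical points of $F$. Then $Tq$ is rational and $o(w^{-2})$ at infinity, hence $O(w^{-3})$. Apply the residue theorem to $q/(F'\cdot(w-F))$ and to $qu_b/F'$. By Lemma 2 we obtain

$$
Tq(w)=\sum_{y\text{ pole of }q}\operatorname*{Res}_{z=y}\ \frac{q(z)}{F'(z)}\Big(\frac1{w-F(z)}-\sum_b\frac{u_b(z)}{w-v_b}\Big).\tag{3.5}
$$

Put $R_y(z):=y^2/(z^2(z-y))$. For $y=z_{a,l}$ we have

$$
TR_y=\frac1{F'(y)}\Big(R_{F(y)}-\sum_bu_b(y)R_{v_b}\Big).\tag{3.6}
$$

Indeed, by (3.5) the difference of the two sides is a combination of $w^{-1}$ and $w^{-2}$, and it is $O(w^{-3})$ at infinity.

**Step 3: $X$ is invertible.** Suppose not. The matrix of the coefficients of $z^2,\dots,z^{m+1}$ in the functions $u_b/F'$ differs from $X$ by a unitriangular factor, so it is singular too. Hence there is a nonzero $q=\sum_{j=3}^{m+2}q_jz^{-j}$ with $\operatorname{Res}_0(qu_b/F')=0$ for all $b$. By (3.5), $Tq$ is a polynomial in $1/w$.

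Since $0$ is not a critical value, all inverse branches of $F$ are holomorphic near $0$. Only the branch $h(w)=w-w^{m+1}+\cdots$ contributes a pole to $Tq$. Expanding $q(h)h'^2$ gives

$$
Tq-q=-m\,q_{m+2}w^{-2}+\text{const}\cdot w^{-1}.
$$

The left-hand side is $O(w^{-3})$ at infinity. Thus $Tq=q$ and $q_{m+2}=0$.

Let $\Delta(w):=\sum_{F(z)=w}|q(z)||F'(z)|^{-2}-|Tq(w)|\ge0$. Integrating with respect to area and changing variables, we find

$$
\int_{|w|>\varepsilon}\Delta=\int_{|F(z)|>\varepsilon}|q|-\int_{|z|>\varepsilon}|q|\le\int_{\varepsilon-C\varepsilon^{m+1}<|z|\le\varepsilon}|q|=O(\varepsilon).
$$

Hence $\Delta=0$, so the terms of $Tq(w)$ all have the same argument. By the open mapping theorem their ratios are locally positive constants. But near $0$ one term has a pole, while the others are holomorphic and not identically zero. As $\deg F\ge2$, this is a contradiction.

**Step 4: the sign.** For $0\le\rho<1$ put

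$$
Q_a:=\sum_{l\ge0}\frac{\rho^l}{d_{a,l}}R_{z_{a,l}},\qquad D_{ab}(\rho):=\delta_{ab}+\sum_{l\ge0}\rho^{l+1}\frac{u_b(z_{a,l})}{d_{a,l+1}}.
$$

The series converge because $1/d_{a,l}$ grows polynomially in $l$. By (3.6),

$$
\rho\,TQ_a=Q_a-\sum_bD_{ab}(\rho)R_{v_b}.
$$

If $\det D(\rho)=0$, some nontrivial combination $q$ of the $Q_a$ satisfies $q=\rho Tq$. This $q$ is nonzero, since it has a pole at some $v_a$.

Put $\mathcal M(\varepsilon):=\int_{|z|>\varepsilon}|q|$. The substitution $z=y\zeta$ shows that $\int_{|z|>\varepsilon}|R_y|=O(\log(1/\varepsilon))$, uniformly for bounded $y$. Hence $\mathcal M(\varepsilon)=O(\log(1/\varepsilon))$. On the other hand, for all small $\varepsilon$,

$$
\mathcal M(\varepsilon)\le\rho\int_{|F(z)|>\varepsilon}|q|\le\rho\,\mathcal M(\varepsilon/2).
$$

Iterating this inequality gives $q=0$, a contradiction. Thus $\det D(\rho)$ never vanishes. It is real by symmetry and equals $1$ at $\rho=0$, so it is positive on $[0,1)$.

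For $1\le j\le m$ we have $\sum_bu_b(z)(X^{-1})_{bj}=z^{j+1}+O(z^{m+2})$. By (2.1) and (3.3), the coefficient of $\rho^{l+1}$ in $(DX^{-1})_{aj}$ is therefore asymptotic to $\kappa_a\omega_a^{j-m}(ml)^{1-j/m}$. The sums $S_j(\rho):=\sum_{l\ge1}\rho^l(ml)^{1-j/m}$ tend to infinity as $\rho\uparrow1$. Hence $(DX^{-1})_{aj}/S_j\to\kappa_a\omega_a^{j-m}$.

Since $\prod_a\omega_a^{1-m}=\prod_a(-\omega_a)=1$, we conclude that

$$
0<\frac{\det D(\rho)}{\prod_jS_j(\rho)}\longrightarrow\det X\cdot V(\omega)\prod_a\kappa_a.
$$

The limit is nonzero by Step 3. This proves (3.4). □

**Lemma 4.** *Let $m\ge1$, and suppose that at most one $m_i$ is odd. Then some real tuple satisfies $\Psi_m(\mathbf p)=(0,\dots,0,1)$.*

*Proof.* We omit the factors with $m_i=0$. Let $\omega_1,\dots,\omega_m$ be the roots of $\omega^m=-1$. By the parity assumption, we can assign a layer $i(a)$ to each root so that layer $i$ occurs $m_i$ times and conjugate roots have the same layer.

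**Step 1: tuples attached to stars.** A *star* is a family of simple arcs $\Gamma_1,\dots,\Gamma_m$ that start at $0$ and are otherwise disjoint. A tuple is *attached* to it if each $\Gamma_a$ has a lift under $F$, starting at $0$, whose endpoint $\zeta_a$ gives a critical pair $(i(a),G_{i(a)}(\zeta_a))$. Such a tuple is simple, and its critical values are the tips of the star.

We claim that every star has exactly one attached tuple. Let $A$ be the set of tips with $i(a)=L$. The loops that follow the corresponding arcs and turn around their tips freely generate $\pi_1(\mathbb C\setminus A,0)$. In the monodromy of $p_L$, each must act as a transposition moving the base sheet. By transitivity, these transpositions are $(0\,1),\dots,(0\,m_L)$, up to numbering.

Conversely, the product of these transpositions is a full cycle. By Riemann's existence theorem and the Riemann–Hurwitz formula, they define a polynomial of degree $m_L+1$. It is unique under the normalization $p_L(0)=0$, $p_L'(0)=1$ on the base sheet. The lifts from $0$ of all the arcs form a new star, and we repeat the argument with $p_{L-1},\dots,p_1$. This proves the claim.

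By uniqueness, the tuple is real if conjugate roots label conjugate arcs. It also depends continuously on the star, for uniform convergence of the arcs. Indeed, for a nearby star, Lemma 2 provides a nearby tuple having the new tips as critical values. The lifts remain close to the old ones. Near the simple critical point $\zeta_a$, the only preimage of the new tip is the perturbed critical point. So the nearby tuple is attached to the new star.

**Step 2: a functional equation.** Let $\mathbb D$ be the unit disc. Let $\mathcal S$ be the class of univalent functions $\psi(w)=w+\cdots$ on $\mathbb D$ with real coefficients. Write $\psi_t(w):=\psi(tw)/t$ and $\psi_0(w):=w$. We show that for each $\lambda\in(0,1)$ there is $\psi\in\mathcal S$ with

$$
F_{\mathbf p}\circ\psi=\psi_\lambda,\tag{3.7}
$$

where $\mathbf p$ is attached to the star with arcs $\psi_\lambda([0,\omega_a])$.

Fix $\lambda'\in(\lambda,1)$. Consider the affine Banach space of functions $w+O(w^2)$ with real coefficients, holomorphic for $|w|<\lambda'$ and continuous up to the boundary. Let $U$ be the open subset of those that are injective, with nonvanishing derivative, on $|w|\le\lambda$. Then $\mathcal S$ is a compact subset of $U$.

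For $\psi\in U$ and $0\le t\le\lambda$, take the real tuple attached to the arcs $\psi_t([0,\omega_a])$. The domain $\psi_t(\mathbb D)$ contains no critical value of $F$. So $\psi_t$ has a lift $\mathcal K_t\psi\in\mathcal S$, with $F\circ\mathcal K_t\psi=\psi_t$.

By Step 1, the Taylor coefficients of $\mathcal K_t\psi$ are continuous in $(t,\psi)$. As $\mathcal S$ is compact, $\mathcal K$ is a continuous compact homotopy. All its fixed points lie in $\mathcal S$, and $\mathcal K_0$ is constant. The Leray–Schauder degree on a small neighbourhood of $\mathcal S$ is therefore $1$. Hence $\mathcal K_\lambda$ has a fixed point, which gives (3.7).

This $\psi$ extends univalently to the slit plane

$$
\Omega:=\mathbb C\setminus\bigcup_a\omega_a[1,\infty).
$$

To see this, put $\Omega_l:=\Omega\cap\{|w|<\lambda^{-l}\}$, so that $\Omega_0=\mathbb D$. If $\psi$ is univalent on $\Omega_l$, then $\psi_\lambda$ is univalent on the simply connected domain $\Omega_{l+1}$. It omits there the critical values $\psi_\lambda(\omega_a)$. Its lift under $F$ extends $\psi$ univalently to $\Omega_{l+1}$.

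**Step 3: one arc is short.** Let $\delta:=1-\lambda$ be small. We claim that

$$
R_1:=\min_a\max_{0\le t\le\lambda}|\psi(t\omega_a)|\le C\delta^{-1/m},\tag{3.8}
$$

with $C$ independent of $\lambda$. Fix $\eta<1/2$ so that the discs $|w-\omega_a|<\eta$ are disjoint and each meets only its own slit. Give the slit annuli

$$
W_a:=\{w\in\Omega:\ \delta\exp(-\pi)<|w-\omega_a|<\eta\}
$$

the metric $|dw|/|w-\omega_a|$. Each is then a rectangle of height $2\pi$ and length $\log(1/\delta)+O(1)$.

By Koebe's growth theorem, $|\psi|\le R_0$ on $|w|\le1-\eta\exp(-\pi)$, where $R_0$ is independent of $\lambda$. Let $R_0<R<R_1$. For each $a$, the level set $|\psi|=R$ contains a point of $[0,\lambda\omega_a]\cap W_a$ at distance at least $\pi$ from the boundary of the rectangle. The level curve through this point cannot close up in $W_a$, since $\log|\psi|$ is harmonic there and $W_a$ is simply connected. Its length is therefore at least $2\pi$.

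Transport the metrics by $\psi$, obtaining a density $\varrho$ that is zero outside the sets $\psi(W_a)$. Then $\int_{|z|=R}\varrho\,|dz|\ge2\pi m$. By the Cauchy–Schwarz inequality, $\int_{|z|=R}\varrho^2|dz|\ge2\pi m^2/R$. Integration in $R$ gives

$$
2\pi m^2\log(R_1/R_0)\le2\pi m\big(\log(1/\delta)+C\big),
$$

which is (3.8).

**Step 4: the limit $\lambda\uparrow1$.** By rescaling and compactness, the inverse branch of $F_{\mathbf p}$ fixing $0$ is holomorphic on the disc of radius $c/|\mathbf p|$. No arc of the star lies in this disc, because its lift ends at a critical point. Thus (3.8) gives $|\mathbf p|\ge c\delta^{1/m}$.

On the other hand, $F=\psi_\lambda\circ\psi^{-1}$ near $0$. Koebe's theorems give $|F(z)-z|\le C\delta$ for $|z|<1/8$, so $|c_j|\le C\delta$ for $j\le m$.

Rescale the tuple so that $|\mathbf p|=1$. Then $|c_j|\le C\delta^{1-j/m}$. Along a sequence $\lambda\uparrow1$, the tuples converge to a real tuple with $|\mathbf p|=1$ and $c_1=\dots=c_{m-1}=0$. By Lemma 1, $c_m\ne0$. By Theorem 1, the limit tuple is simple.

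If $m$ is odd, a real rescaling gives $c_m=1$. Let $m$ be even. The tips $\psi_\lambda(\omega_a)$ are non-real, so the approximating factors have positive derivative on $\mathbb R$. The limit factors thus have nonnegative derivative and simple critical points. Hence these points are non-real. By simplicity no critical value is real, since it would come from two conjugate pairs.

If $c_m<0$, however, the direction $1$ would be attracting, and the only critical value in its basin would be real. So $c_m>0$, and a rescaling completes the proof. □

*Proof of Theorem 2.* By (3.1), $\Psi_{\mu+1}$ is proper on the real tuples, so its image is closed. The image omits $(0,\dots,0,1)$ by Lemma 1. This proves (ii).

In (i) we may assume $\mu\ge1$. Lowering all but one of the odd $m_i$ by one, we may also assume that at most one $m_i$ is odd and that $m=\mu$. By (3.1), $\Psi_m:\mathbb R^m\to\mathbb R^m$ is proper. By Lemmas 3 and 4, its Brouwer degree is positive. Hence it is onto, and (3.1) gives the required bound. □

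## 4 Multi-layer nested NNs: approximation results

From now on $m_i=k-1$ for all $i$. The number $s$ in (1.1) is then $\mu+2$.

**Theorem 3.** *For $1\le r\le s$, every $f\in\mathcal H^r$ satisfies $E_{n,L}(f)\le Cn^{-r}$.*

*Proof.* Fix $0<\varepsilon\le1$. Call an interval $J\subset I$ *admissible* if there are real polynomials $\pi_1,\dots,\pi_L$ of degree at most $k$ such that

$$
\|f-\pi_L\circ\dots\circ\pi_1\|_J\le\varepsilon,
$$

and $\pi_i\circ\dots\circ\pi_1$ is strictly increasing on $J$ for every $i<L$. Let $K(J)$ be the least number of admissible intervals into which $J$ can be divided.

**Step 1: $K(I)\le C\varepsilon^{-1/r}$.** For $r=1$, approximation by constants suffices. Let $r>1$. Some care is needed near the zeros of $f'$, where the normalized Taylor coefficients are unbounded.

Choose an integer $M$ with $4sM^{-1/r}\le1/2$, and put

$$
A:=4M^{r-1}(M+1)^s,\qquad\Theta(J):=\max\{|J|\,\|f'\|_J,\ A|J|^r\}.
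$$

We prove, for a suitable constant $C_0\ge M$ and all $t\ge1/M$, that

$$
\Theta(J)\le t^r\varepsilon\quad\Longrightarrow\quad K(J)\le C_0t.\tag{4.1}
$$

If $t\le1$, a constant approximates $f$ on $J$ within $\varepsilon$, and (4.1) holds. By induction, we may let $t>1$ and assume (4.1) for all parameters in $[1/M,\,tM^{-1/r}]$. Divide $J$ into $M$ equal parts.

If $\|f'\|_J\le A(|J|/M)^{r-1}$, every part $J'$ satisfies $\Theta(J')\le(t/M)^r\varepsilon$. Adding the $M$ estimates gives (4.1).

Otherwise, let $Q$ be the Taylor polynomial of $f'$ of degree $\ell-1$ at a point of $J$. Then

$$
\|f'-Q\|_J\le|J|^{r-1}\le\tfrac14(M+1)^{-s}\|f'\|_J.\tag{4.2}
$$

Call a part *exceptional* if its distance from some complex zero of $Q$ is less than $|J|/M$. There are at most $4s$ such parts, and each satisfies $\Theta(J')\le\Theta(J)/M$. Together they need at most $4sC_0tM^{-1/r}\le C_0t/2$ admissible intervals.

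On the other parts, factoring $Q$ shows that $|Q|\ge(M+1)^{-s}\|Q\|_J$. By (4.2), $|f'|\ge c\|f'\|_J$ there. Markov's inequality for $Q$ and Taylor's formula also give $\|f^{(j+1)}\|_J\le C|J|^{-j}\|f'\|_J$ for $j<\ell$. Thus, at any point $x$ of these parts,

$$
c_j(f,x):=\frac{f^{(j+1)}(x)}{(j+1)!\,f'(x)}\tag{4.3}
$$

is $O(|J|^{-j})$ for $1\le j<\ell$.

Complete this list by zeros up to the index $s-2$, and apply Theorem 2(i). We obtain a real tuple with $|\mathbf p|\le C/|J|$. Its partial compositions are increasing on $[0,c|J|]$. For $z$ in that interval with $x+z\in J$,

$$
|f(x+z)-f(x)-f'(x)F_{\mathbf p}(z)|\le z^r+C|J|\,\|f'\|_J\Big(\frac z{|J|}\Big)^s\le C\,\Theta(J)\Big(\frac z{|J|}\Big)^r.
$$

Hence all subintervals of these parts of length at most $c|J|/t$ are admissible. These parts therefore need at most $C_1t$ intervals, with $C_1$ independent of $C_0$. The choice $C_0=\max\{M,2C_1\}$ proves (4.1). Since $\Theta(I)\le C$, Step 1 is complete.

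**Step 2: construction of the network.** Divide $I$ into $K=K(I)$ admissible intervals. On each of them, insert affine maps between the factors so that $\pi_1,\dots,\pi_{L-1}$ map the interval increasingly onto itself. Add to $\pi_L$ an affine function, bounded there by $\varepsilon$, so that it agrees with $f$ at both endpoints.

The pieces now join into continuous functions $g_1,\dots,g_L$, each with $K$ polynomial pieces, and $\|f-g_L\circ\dots\circ g_1\|_I\le2\varepsilon$. Extend the first and last pieces to $[-2,2]$.

Each $g_i$ is a polynomial of degree at most $k$ plus a combination of $O(K)$ functions $(x-\xi)_+^j$, $1\le j\le k$. Taking divided differences in $\xi$, we see that $g_i$ is a uniform limit on $[-2,2]$ of such a polynomial plus $O(K)$ multiples of functions $(x-\xi)_+^k$.

Near a knot $\tau$ of $\sigma$, we have $\sigma(\tau+y)=P(y)+\beta y_+^k$, with $\deg P\le k$ and $\beta\ne0$. On one side of $\tau$ the degree of $\sigma$ is exactly $k$. Using small weights, $k+1$ neurons therefore reproduce any polynomial of degree at most $k$ on $[-2,2]$. Likewise, $k+2$ neurons reproduce $(x-\xi)_+^k$.

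It follows that $E_{n,L}(f)\le2\varepsilon$ whenever $n\ge C\varepsilon^{-1/r}$. For the remaining small $n$, use $E_{n,L}(f)\le1$. □

The lower bounds rest on the fact that the inner layers must be almost injective wherever the target is strictly monotone.

**Lemma 5.** *Let $|f'|\ge\eta>0$ on an interval $I_0$, and let $\|f-g_L\circ\dots\circ g_1\|_{I_0}\le\varepsilon$. Mark $K\ge1$ points altogether in the domains of the $g_i$. Then either $\varepsilon\ge\eta|I_0|/(4K)$, or there is an open interval $J\subset I_0$ of length $|I_0|/(2K+2)$ on which the input of no layer takes one of its marked values.*

*Proof.* If $x,y\in I_0$ produce the same input of some layer, then $|f(x)-f(y)|\le2\varepsilon$. So the preimage in $I_0$ of each marked point lies in an interval of length $2\varepsilon/\eta$. If the first alternative fails, these $K$ intervals cover less than half of $I_0$. Their complement has at most $K+1$ components. □

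For a nested NN we mark the $O(n)$ knots of its layers. Then either $\varepsilon\ge c/n$, or the network coincides on an interval of length $c/n$ with a composition of $L$ real polynomials of degree at most $k$.

**Theorem 4.** *There is an open set $\mathcal U\subset C^s(I)$, containing $x+x^s$, such that every $f\in\mathcal U$ satisfies*

$$
c_fn^{-s}\le E_{n,L}(f)\le C_fn^{-s},\qquad n\ge1,
$$

*with $c_f>0$. If $k$ is odd, $\mathcal U$ is dense in $C^s(I)$.*

*Proof.* Let $Z\subset\mathbb R^{s-1}$ be the image of the real tuples under $\Psi_{s-1}$. With the notation (4.3), let $\mathcal U$ consist of the $f$ for which

$$
f'(0)\ne0,\qquad\big(c_1(f,0),\dots,c_{s-1}(f,0)\big)\notin Z.
$$

By Theorem 2(ii), $\mathcal U$ is open and contains $x+x^s$. For odd $k$, the set $Z$ is a polynomial image of $\mathbb R^{s-2}$. It thus has measure zero, and $\mathcal U$ is dense. The upper bound follows from Theorem 3.

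Let $P$ be a composition of $L$ real polynomials of degree at most $k$, with $P'(x)\ne0$. Normalizing the factors by affine maps shows that $(c_j(P,x))_{j<s}\in Z$. Since $Z$ is closed, for $f\in\mathcal U$ there are an interval $I_0$ around $0$ and $\eta>0$ such that $|f'|\ge\eta$ on $I_0$ and

$$
\max_{1\le j\le s}|P^{(j)}(x)-f^{(j)}(x)|\ge\eta
$$

for all $x\in I_0$ and all compositions $P$.

Let a nested NN approximate $f$ on $I_0$ with error $\varepsilon$. By Lemma 5, either $\varepsilon\ge c/n$, or the network equals some $P$ on an interval $J\subset I_0$ of length $c/n$. In the second case, let $Q$ be the Taylor polynomial of $f$ of degree $s$ at a point of $J$. Then $\|P-Q\|_J\le\varepsilon+o(n^{-s})$, uniformly in $J$.

The degree of $P-Q$ is at most $\max\{k^L,s\}$. Markov's inequality therefore gives $\eta\le Cn^s\varepsilon+o(1)$. This proves the lower bound for large $n$, and monotonicity in $n$ gives it for all $n$. □

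We can now state the main result.

**Theorem 5.** *Let $\sigma$ be a spline activation function of degree $k\ge1$, let $L\ge1$ and $r\ge1$ be fixed, and let $s$ be given by (1.1). Then*

$$
c\,n^{-\min\{r,s\}}\le\sup_{f\in\mathcal H^r}E_{n,L}(f)\le C\,n^{-\min\{r,s\}},\qquad n\ge1.
$$

*Proof.* Note that $E_{n,L}(tf)=|t|E_{n,L}(f)$. The upper bound follows from Theorem 3. The lower bound $cn^{-s}$ follows from Theorem 4, applied to a multiple of $x+x^s$.

For the lower bound $cn^{-r}$, take

$$
f(x)=x+\tfrac12(Bn)^{-r}\sin(Bnx),
$$

where $B$ is a large constant. A fixed multiple of $f$ lies in $\mathcal H^r$, and $f'\ge1/2$. By Lemma 5, either a network $\Phi$ has error at least $c/n$, or $\Phi(x)-x$ is a polynomial of degree at most $k^L$ on an interval of length $c/n$. Here $c$ does not depend on $B$.

For large $B$, the sine has $k^L+2$ alternating extrema on that interval. The polynomial cannot follow all their signs, so the error is at least $\frac12(Bn)^{-r}$. □

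## 5 Activation functions and examples

The sigmoidal function $\sigma_{M_k}(x)=\int_{-\infty}^xM_k(t)\,dt$, where $M_k$ is the central B-spline of order $k$, is a spline activation function of degree $k$. So is the RePU $x_+^k$, which is ReLU for $k=1$.

**Corollary 1.** *Theorems 3–5 hold for $\sigma_{M_k}$ and for $x_+^k$. For $x_+^k$ they remain true if all weights and thresholds are required to be integers.*

*Proof.* Only the last assertion needs an argument. Approximate the weights and thresholds by rational numbers. By positive homogeneity, their denominators can be moved into the real coefficients $A_{ij}$. □

The first saturation orders are as follows.

| | $L=1$ | $L=2$ | $L=3$ | general $L$ |
|---|---|---|---|---|
| $k=1$ | 2 | 2 | 2 | $2$ |
| $k=2$ | 3 | 3 | 3 | $3$ |
| $k=3$ | 4 | 6 | 8 | $2L+2$ |
| $k=4$ | 5 | 7 | 9 | $2L+3$ |
| $k=5$ | 6 | 10 | 14 | $4L+2$ |

For two cubic layers, a tuple as in Lemma 4 is obtained by rescaling the identity

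$$
(x-x^2+x^3)\circ(x+x^2+x^3)=x+4x^5+O(x^6).
$$

*Remark 1.* For $\sigma_{M_k}$, the denominators of the operators in [4] equal $1$ on $[-1/2,1/2]$ once all widths are large. On this interval the operators are nested NNs. The lower bound in Theorem 4 uses only a neighbourhood of $0$. It therefore applies to these operators, with $n$ the largest width, however their coefficients are modified. We do not claim that they attain the order $s$.

For $k\le2$, even a growing number of layers does not raise the saturation order.

**Theorem 6.** *Let $k\in\{1,2\}$. Every nested NN $\Phi$ with $N$ neurons in total, of any depth and layer widths, satisfies $\|\tan-\Phi\|_I\ge cN^{-k-1}$. The constant $c>0$ depends only on $\sigma$.*

*Proof.* Let $\varepsilon$ be the error. Mark all knots of the layers and the vertices of their quadratic pieces, and apply Lemma 5 on $[1/2,1]$. Unless $\varepsilon\ge c/N$, we obtain an interval $J$ of length $c/N$. For $k=1$, the network is affine on $J$, and so $\varepsilon\ge cN^{-2}$.

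Let $k=2$. We may assume that $\Phi$ is not constant on $J$. There it is a composition of invertible affine maps and of squarings of quantities of constant sign. For a strictly monotone list $y_0,\dots,y_3$, consider

$$
\chi=\frac{(y_3-y_0)(y_2-y_1)}{(y_1-y_0)(y_3-y_2)}.
$$

Affine maps preserve $\chi$, while such a squaring multiplies it by

$$
1+\frac{(y_3-y_1)(y_2-y_0)}{(y_0+y_1)(y_2+y_3)}>1.
$$

Take four equally spaced points of $J$, with step $h=|J|/4$. The values of $\Phi$ at these points have $\chi\ge3$, whereas those of the tangent have $\chi=3-4\sin^2h$. If $\varepsilon\le h/4$, the two numbers differ by $O(\varepsilon/h)$. Hence $\varepsilon\ge ch^3$. □

## 6 Conclusions

For nested NNs with a spline activation function of degree $k$, we have determined the order of best uniform approximation of the univariate Hölder classes of order $r\ge1$ at every fixed depth. Each additional layer raises the saturation order by $2\lfloor(k-1)/2\rfloor$. This number is the largest possible number of non-real critical points of a real polynomial of degree $k$. The improvement with depth suggested in [4] thus occurs, for best approximation in this architecture, precisely when $k\ge3$ and $r>k+1$, and it continues until $s(k,L)$ reaches $r$.

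The approximating networks depend nonlinearly on $f$. Their pieces are obtained from polynomial systems whose size is independent of $n$, and whose real solvability is guaranteed by Theorem 2. We have not controlled the size of the weights, nor the dependence of the constants on $L$. It remains open whether the optimal order can be attained with parameters depending continuously on $f$.
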